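\documentclass{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage[titletoc,title]{appendix}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\vv}[1]{\mathbf{#1}}
\newcommand{\bb}[1]{\boldsymbol{#1}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\reals}{\mathbb{R}}

\title{Limits of Stability for Dictionary Learning\\ by Spiking Networks with Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lin and Tang showed that a spiking network with \textit{top-down feedback} computes the gradients of dictionary learning locally, assuming that its currents stay bounded. They left open when this assumption holds. We study how far it can be removed. For feedback strength $\gamma\in(0,1)$ and arbitrary non-negative weights, the currents are bounded whenever the \textit{mismatch} between the lateral weights and the feedback loop, in a normalized spectral norm, is below $(1-\gamma)/\gamma$. At this value they can be unbounded, and under any larger bound on the mismatch, boundedness is undecidable.

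We then show that the learning rule can leave the safe region. We consider the idealization in which each run starts from rest and is read out in the limit of long time. There are training sets with bounded pixel values on which learning $N$ atoms from consistent, orthonormal weights reaches unbounded firing, with probability tending to one as the step size tends to zero, unless the lateral learning rate is $\Omega(N)$ times the dictionary learning rate. Over finite horizons, a ratio of order $N$ suffices as long as the thresholds and codes meet explicit regularity conditions, which these examples also meet. Without weight decay, and with feedback strength above $1/2$, a single training set defeats every ratio.
\end{abstract}

\section{Introduction}

A recurrent network of spiking neurons can serve as a numerical solver, with the answer read from its long-run spike rates. Sparse coding is a standard example: neurons that represent dictionary atoms inhibit one another, and their rates describe a sparse representation of the input~\cite{rozell,shapero,tld}. Such a readout makes sense only if activity stays bounded. This is automatic when all recurrent connections are inhibitory.

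To learn the dictionary as well, Lin and Tang~\cite{lt} add an excitatory loop. Their network has feedforward weights $F$, feedback weights $\gamma B$, and a matrix $H$ of lateral weights and firing thresholds. The weights are \textit{consistent} if $H=FB$. Each dictionary update disturbs consistency, and a local catch-up rule moves $H$ back towards $FB$, with a learning rate about 15 times that of the dictionary. The analysis in~\cite{lt} assumes bounded currents. Section~3.3 of that paper leaves open an a priori condition for boundedness, and reports that activity remained bounded throughout learning in every experiment.

In this work we ask how far that analysis can be strengthened. For fixed weights we find the exact amount of inconsistency that is always tolerated. For changing weights we prove a lower bound: no ratio of learning rates that is independent of the network size keeps the activity bounded on all training sets, however small the steps are.

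\subsection{Related Work}

Two questions need to be separated:
\begin{itemize}
\setlength{\itemsep}{0pt}
\item For which weights is the activity of the network bounded?
\item Does learning keep the weights in that set?
\end{itemize}

Work on the first question relies on signs, symmetry or a stability certificate. Tang, Lin and Davies~\cite{tld} treat purely inhibitory networks. Chou, Chung and Lu~\cite{ccl} obtain convergence rates for instantaneous synapses with a symmetric positive semidefinite connection matrix. Oh and Lee~\cite{oh} prove convergence of discrete-time spiking networks under a contraction condition. For continuous-valued neurons, Lyapunov diagonal stability gives global convergence without symmetry~\cite{forti,retnaraj}. These conditions do not cover even the consistent networks of~\cite{lt}. For example, take $F=I$ and $B=H=\left(\begin{smallmatrix}1&2\\3&1\end{smallmatrix}\right)$. The two-layer matrix $\left(\begin{smallmatrix}H&-F\\-\gamma B&I\end{smallmatrix}\right)$ then has a negative determinant for every $\gamma\in(0,1)$. On the negative side, spiking networks with freely designed connections can simulate Turing machines~\cite{maass}. Gamarnik and Katz~\cite{gk} used counter machines to show that stability of the Skorokhod problem is undecidable, and our reduction follows that general plan.

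For the network studied here, the evidence we know on the second question is empirical. Lin's earlier version~\cite{lin} uses a ratio of 32 and starts from strong lateral weights to prevent divergence. Time-scale conditions are known in other models. Homeostasis must react quickly enough to contain Hebbian plasticity~\cite{zenke}, and the local stability of linear similarity matching depends on the ratio of lateral to feedforward learning rates~\cite{pehlevan}. We know of no earlier lower bound for the catch-up rule.

\subsection{Contributions}

Our first result answers the boundedness question of~\cite{lt} with an optimal constant. A normalized mismatch below $(1-\gamma)/\gamma$ guarantees bounded currents, with no assumption on symmetry, on the number of neurons or on the size of the non-negative weights (Theorem~\ref{thm:bounded}). The guarantee fails at this value, and boundedness is undecidable if any more mismatch is allowed (Theorem~\ref{thm:sharp}).

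Our second result shows that the guarantee does not extend to the learning process, even with exact long-time readouts. In the worst case the ratio of learning rates must grow linearly with the number of atoms. With no weight decay and feedback strength above $1/2$, no ratio is enough (Theorem~\ref{thm:lower}). The linear bound is tight for small steps and finite horizons, among learning trajectories whose thresholds and codes remain regular in a sense defined below (Theorem~\ref{thm:upper}).

\section{Background}

\subsection{Spiking Network with Feedback}
\label{sec:model}

We use the model of~\cite{lt}. There are $M$ input neurons with threshold 1 and $N$ coding neurons with thresholds $\theta_i>0$. The weights are $F\in\reals_{\ge0}^{N\times M}$, $B\in\reals_{\ge0}^{M\times N}$ and $W\in\reals_{\ge0}^{N\times N}$, where $W$ has zero diagonal. Put $\Theta=\diag(\theta_1,\dots,\theta_N)$ and $H=W+\Theta$. Let $\bb\sigma^I$ and $\bb\sigma$ be the spike trains of the two layers, and let $\alpha(t)=e^{-t}$ for $t\ge0$. Given an image $\vv x\ge\vv 0$, a scaling vector $\vv s$, a penalty $\lambda_1$ and $\gamma\in[0,1)$, the input and coding currents are
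\begin{equation}
\bb\nu=(1-\gamma)\vv x+\gamma B(\alpha*\bb\sigma),\qquad
\bb\mu=-(1-\gamma)\lambda_1\vv s+F(\alpha*\bb\sigma^I)-W(\alpha*\bb\sigma).
\end{equation}
Each potential integrates its current, with no leak and no lower limit. When it reaches the threshold, the neuron spikes and the potential returns to 0. A \textit{run} starts from rest, with zero potentials and no past spikes. It is \textit{bounded} if all currents are bounded on $[0,\infty)$.

Let $\bb\rho(t)$, $\vv A(t)$ and $\vv a(t)=\vv A(t)/t$ be the potentials, spike counts and spike rates of the coding neurons, and let $\vv b(t)$ be the spike rates of the input neurons. Define
\begin{equation}
K=H-\gamma FB,\qquad \bb\beta=(1-\gamma)(F\vv x-\lambda_1\vv s).
\end{equation}
The \textit{mismatch} of the weights is $\|\Theta^{-1/2}(H-FB)\Theta^{-1/2}\|_2$. With unit thresholds, this is the spectral norm of $H-FB$.

\subsection{Model of the Learning Process}
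\label{sec:learning}

Algorithm~1 of~\cite{lt} keeps $F^T=B=D=[\vv d_1,\dots,\vv d_N]$ and $\vv s=\diag(H)$, and starts from $H=D^TD$. At each step it draws a training image, here uniformly and independently, and runs the network at $\gamma=0$ and at $\gamma=\kappa\in(0,1)$. The experiments use $\kappa=0.7$. The first run is always bounded. If the second is bounded too, the two learning signals satisfy
\begin{equation}
\label{eq:signals}
\begin{aligned}
\vv g_D&:=\vv b_\kappa-\vv b_0=\kappa(B\vv a_\kappa-\vv x)+O(1/t),\\
\vv g_H&:=(1-\kappa)H(\vv a_0-\vv a_\kappa)+\big((1-\kappa)\bb\rho_0-\bb\rho_\kappa\big)/t=\kappa(H-FB)\vv a_\kappa+O(1/t),
\end{aligned}
\end{equation}
where subscripts give the value of $\gamma$. This is a form of Theorem~3 of~\cite{lt}; see Appendix~\ref{app:identity}.

We study the algorithm in the limit $t\to\infty$, in which the error terms vanish. The \textit{code} $\vv a$ of an image is a limit point of $\vv a_\kappa(t)$. If there are several, any choice that does not depend on future samples is allowed. With learning rates $\eta_D=\eta$ and $\eta_H=r\eta$, one step updates the \textit{state} $(D,H)$ by
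\begin{equation}
\label{eq:update}
\begin{aligned}
D^{\rm new}&=\big[D+\eta\big((\vv x-D\vv a)\vv a^T-\lambda_2D\big)\big]_+,\\
H^{\rm new}&=\big[H-\eta\big(r(H-D^TD)\vv a\vv a^T+2\lambda_2H\big)\big]_+.
\end{aligned}
\end{equation}
Here $[\cdot]_+$ is the entrywise positive part and $\lambda_2\ge0$ is the weight decay. The process stops if it meets an unbounded run.

We say that learning \textit{diverges from} $D_0$ if there are a number $T$ and a neighborhood of $D_0$ with the following property. From every $D\ge0$ in the neighborhood, with $H=D^TD$, the probability of meeting an unbounded run within $T/\eta$ steps tends to 1 as $\eta\to0$.

\section{Limits of Stability}

This section states the results and explains their mechanisms. Complete proofs are in Appendix~\ref{app:proofs}.

\subsection{Fixed Weights -- Bounding the Currents}

Lin and Tang observe that when $H=FB$, inhibition exceeds feedback excitation on average. The two do not arrive together, however. Apart from rounding in the input layer, a spike of neuron $j$ sends neuron $i\ne j$ the current
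\[
H_{ij}(\gamma t-1)e^{-t}.
\]
This current is excitatory for $t>1/\gamma$, and $H_{ij}$ may be arbitrarily large. A proof must prevent these rebounds from amplifying one another.

\begin{theorem}
\label{thm:bounded}
Let $\gamma\in(0,1)$. If the mismatch is less than $(1-\gamma)/\gamma$, every run is bounded. More generally, it suffices that $FB-H\le E$ entrywise for some matrix $E$ with $\|\Theta^{-1/2}E\Theta^{-1/2}\|_2<(1-\gamma)/\gamma$.
\end{theorem}

The proof compares a potential, at the moment of a spike, with its average over the past. If the average discounts the past at rate $1-\gamma$, the current above contributes $-H_{ij}te^{-t}$ to the comparison. This is never positive, so all consistent interactions between distinct neurons can be discarded. The remaining system has an explicit quadratic Lyapunov function. The averaging step is a multiplier argument in the tradition of Zames and Falb~\cite{zf}.

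\begin{theorem}
\label{thm:sharp}
Let $\gamma\in(0,1)$.
\begin{enumerate}
\item[(a)] There is a network with $F^T=B$ and mismatch exactly $(1-\gamma)/\gamma$ that has an unbounded run.
\item[(b)] Let $\gamma$ be rational and fix $\varepsilon>(1-\gamma)/\gamma$. No algorithm decides, given rational weights of mismatch less than $\varepsilon$ and a rational image, whether the run is bounded. This holds even with $M=2$, $F^T=B$, $\lambda_1=1$ and $\vv s=\diag(H)$.
\end{enumerate}
\end{theorem}

In (b), an arbitrarily small mismatch among neurons with equal atoms determines the order in which they fire. We use this order to run a counter machine. One further neuron, whose self-excitation is slightly too strong, is held down until the machine halts.

\subsection{Changing Weights -- Choosing $\eta_H/\eta_D$}

To compare lower and upper bounds we need a notion of well-behaved learning. Call a state \textit{$C$-regular} if the runs on all training images are bounded and, for all $i$ and all training images $\vv x$ with codes $\vv a$,
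\begin{equation}
\label{eq:regular}
\frac1C\le\theta_i\le C,\qquad a_i\le C,\qquad \vv d_i^T|\vv x-D\vv a|\le C,\qquad
\mathbb E\,a_i\le\frac CN,\qquad \mathbb E\,\vv a\vv a^T\succeq\frac{I}{CN}.
\end{equation}
Absolute values are entrywise, and expectations are over the training set. The last two conditions describe sparse codes that use the atoms evenly and excite every direction of code space.

Our examples have $M=2N$ pixels and start from the orthonormal dictionary $D_0=[\vv e_1,\dots,\vv e_N]$ of coordinate vectors.

\begin{theorem}
\label{thm:lower}
Let $\kappa\in(0,1)$ and $\lambda_1>0$.
\begin{enumerate}
\item[(a)] For every $\lambda_2\ge0$ there is a constant $C=C(\kappa,\lambda_1,\lambda_2)$ such that, for every $N\ge C$, there are $N+1$ training images in $[0,C]^{2N}$ on which learning diverges from $D_0$ for every ratio $0\le r\le N/C$.

Moreover, with probability tending to 1, every visited state satisfies $\|H-D^TD\|_F\le CN^{-1/2}\|H\|_F$, and every visited state whose training runs are all bounded is $C$-regular.
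\item[(b)] If $\kappa>1/2$, there are one value of $N$ and one training set on which, for $\lambda_2=0$, learning diverges from $D_0$ for every ratio $r\ge0$. For each $r$, it also diverges for all sufficiently small $\lambda_2>0$.
\end{enumerate}
\end{theorem}

In (a), each of $N$ images activates a single neuron, and all images share a uniform background. Every atom learns a little of this background, so every pair of atoms acquires an overlap of order $1/N$. Together these overlaps close an excitatory loop whose gain is of order one. A column of $H$ is corrected only when its neuron fires, about once in $N$ steps, and so the matching inhibition comes too late. A last image, showing only background, evokes no activity until the loop is unstable. It then activates all the neurons.

Part (b) has a different cause. A neuron fires only while $\lambda_1\theta_j<\vv d_j^T\vv x$. If it starts near equality, $\theta_j$ can at first grow only about half as fast as $\|\vv d_j\|_2^2$. Raising $r$ lowers the spike rate, which slows the correction again. The same factor governs the whole column of $H$, so the lateral weights reach at most about half of their targets. This does not offset feedback of strength $\kappa>1/2$.

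The next theorem shows that the order $N$ in (a) cannot be raised within the regular regime.

\begin{theorem}
\label{thm:upper}
Fix a finite training set, parameters $\kappa,\lambda_1,\lambda_2$, a horizon $T$, a constant $C\ge1$ and a ratio
\[
r\ge\frac{8\kappa C^4}{1-\kappa}\,N .
\]
Start from a $C$-regular state with $H=D^TD$. With probability tending to 1 as $\eta\to0$, every state in the first $T/\eta$ steps whose predecessors are all $C$-regular has mismatch below $(1-\kappa)/\kappa$. Its runs are then bounded on all images, including those outside the training set.
\end{theorem}

Thus, for a suitable fixed $C$, order $N$ is both necessary and sufficient to prevent a sequence of $C$-regular states from ending in a state with an unbounded run.

\subsection{Discussions}

\textbf{Assumptions of the gradient calculation.}
Below the mismatch threshold, the identities~\eqref{eq:signals} hold with no assumption on the trajectory. To identify the code with a sparse coding solution, \cite{lt} also assumes a bound on inter-spike intervals. We neither use nor prove that assumption.

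\textbf{Measuring consistency.}
The experiments of~\cite{lt} track the score $1-\|H-FB\|_F/\|H\|_F$. In Theorem~\ref{thm:lower}(a) this score is $1-O(N^{-1/2})$ up to and including the moment of divergence. A score close to 1 therefore does not certify stability. The quantity in Theorem~\ref{thm:bounded} does.

\textbf{Scope of the lower bound.}
Theorem~\ref{thm:lower} concerns constructed data and initial dictionaries, so it is compatible with the reported experiments. Those experiments also use short time windows and carry neuron states from the first run into the second, which we do not analyze. The instability itself is strong: once the total drive from the background image is positive, the spike count grows exponentially (Lemma~\ref{lem:runs}(iv)). Theorem~\ref{thm:upper} is conditional, since we do not prove that learning preserves regularity.

\section{Conclusion}

For fixed weights, the boundedness assumption of Lin and Tang can be replaced by an explicit bound on the mismatch, and that bound is optimal. For the learning process with long-time readouts, consistent initialization and small steps are not enough. In the worst case, the lateral weights must learn faster than the dictionary by a factor at least proportional to the number of atoms. It would be interesting to find a local rule that preserves the condition of Theorem~\ref{thm:bounded} without this separation of time scales.

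\newpage
\appendix
\appendixpage

\section{Detailed Description of the Training Sets}
\label{app:data}

Let $\vv u\in\reals^{2N}$ be the indicator of the last $N$ pixels. For positive numbers $x_f,x_b,x_0$, the training set is
\[
\vv x^{(j)}=x_f\vv e_j+x_b\vv u\quad(1\le j\le N),\qquad \vv x^{(0)}=x_0\vv u .
\]
Four numbers $(d,c,\theta,h)$ describe a symmetric state $Z=(D,H)$, given by
\[
\vv d_j=d\,\vv e_j+\frac cN\vv u,\qquad H_{jj}=\theta,\qquad H_{ij}=\frac hN\quad(i\ne j).
\]
Its atoms have squared norm $g=d^2+c^2/N$ and pairwise inner products $c^2/N$. At $\gamma=\kappa$, every column of $K$ has the sum
\[
k=\theta-\kappa g+(1-1/N)(h-\kappa c^2).
\]
On image $j\ge1$, the ratio $\beta_j/K_{jj}$ equals
\[
a=\frac{(1-\kappa)(x_fd+x_bc-\lambda_1\theta)}{\theta-\kappa g}.
\]
Insert the code $a\vv e_j$ for image $j\ge1$, and the code $\vv0$ for image 0, into~\eqref{eq:update}. Averaging the unprojected increments over the images gives a differential equation in the learning time $\tau=\eta\times(\text{number of steps})$:
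\begin{equation}
\label{eq:ode}
\begin{aligned}
\dot d&=\frac{a(x_f-ad)}{N+1}-\lambda_2d,&\qquad
\dot\theta&=\frac{ra^2(g-\theta)}{N+1}-2\lambda_2\theta,\\
\dot c&=\frac{a(Nx_b-ac)}{N+1}-\lambda_2c,&
\dot h&=\frac{ra^2(c^2-h)}{N+1}-2\lambda_2h .
\end{aligned}
\end{equation}
The initial value is $(d,c,\theta,h)=(1,0,1,0)$. We will choose the pixel values so that the solution exists on an interval $[0,T]$ and satisfies the following conditions.
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item[(C1)] $\theta>\kappa g$ and $a>0$ on $[0,T]$.
\item[(C2)] $(1-\kappa)(x_bc-\lambda_1\theta)+\kappa ac^2/N<0$ on $[0,T]$.
\item[(C3)] $\min(x_0c-\lambda_1\theta,\;k)<0$ on $[0,T]$.
\item[(C4)] $x_0c>\lambda_1\theta$ at time $T$.
\end{enumerate}
The first two say that image $j$ activates only neuron $j$. The last two say that image 0 eventually excites the neurons, and does so only after $k$ has become negative.

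\section{Proof of Theorems}
\label{app:proofs}

\subsection{Eliminating the input layer}
\label{app:identity}

All paths are taken right-continuous. Every current is at most a constant times one plus the total spike count. By Gronwall's inequality, the counts are therefore finite on bounded time intervals. Define
\[
\vv p=\alpha*\bb\sigma,\qquad \vv q=\alpha*\vv p,\qquad
\vv P=\int_0^t\vv p=\alpha*\vv A,\qquad \vv Q=\int_0^t\vv q=\alpha*\vv P .
\]
Then $\vv A-\vv P=\vv p$ and $\vv P-\vv Q=\vv q$, so $\vv0\le\vv Q\le\vv P\le\vv A$.

A neuron whose current is bounded above fires a bounded number of times per unit time. Hence a bounded run has bounded $\vv p$. Conversely, a bound on $\vv p$ bounds $\bb\nu$, then $\alpha*\bb\sigma^I$, and then $\bb\mu$. Thus \textit{a run is bounded if and only if $\vv p$ is bounded}. At $\gamma=0$ the current $\bb\nu$ is constant, so $\bb\mu$ is bounded above and the run is bounded.

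Since $\bb\nu\ge\vv0$, the input potentials $\bb\rho^I$ have entries in $[0,1)$. The input spike counts are
\begin{equation}
\label{eq:input}
t\,\vv b(t)=(1-\gamma)t\,\vv x+\gamma B\vv P(t)-\bb\rho^I(t).
\end{equation}
Convolving with $\alpha$ and substituting into the integral of $\bb\mu$ gives the exact identity
\begin{equation}
\label{eq:main}
\bb\rho+\Theta\vv A=\bb\beta t-W\vv P+\gamma FB\vv Q-\bb\xi,\qquad
\bb\xi=(1-\gamma)(1-e^{-t})F\vv x+F(\alpha*\bb\rho^I).
\end{equation}
The term $\bb\xi$ is non-negative and bounded in every run. In a bounded run, $\vv P$ and $\vv Q$ equal $\vv A+O(1)$, and so
\begin{equation}
\label{eq:rates}
\vv b(t)=(1-\gamma)\vv x+\gamma B\vv a(t)+O(1/t),\qquad
\bb\rho(t)/t=\bb\beta-K\vv a(t)+O(1/t).
\end{equation}
Using these at $\gamma=0$ and $\gamma=\kappa$ gives~\eqref{eq:signals}.

\subsection{Theorem 1: boundedness below the threshold}

Put $\ell=1-\gamma$, $\hat E=\Theta^{-1/2}E\Theta^{-1/2}$ and $\varepsilon=\|\hat E\|_2$, so that $\gamma\varepsilon<\ell$. Vector norms in this proof are Euclidean.

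\medskip\noindent\textbf{An inequality at spike times.}
Define the filter
\[
(Lf)(t)=f(t)-\ell\int_0^te^{-\ell(t-t')}f(t')\,dt'.
\]
It commutes with convolution and maps a unit step to $e^{-\ell t}$. Let $\vv z=L\vv A$ and $\vv y=L\vv Q$. Then
\[
\vv z=e^{-\ell t}*\bb\sigma\ge\vv p,\qquad
\vv y=\alpha*\alpha*\vv z=e^{-\ell t}*\vv q\ge\vv0 .
\]
Also $L\vv P=\alpha*\vv z=\dot{\vv y}+\vv y$, and therefore
\[
L\vv P-\gamma\vv y=\dot{\vv y}+\ell\vv y=\vv q\ge\vv0 .
\]
Apply $L$ to~\eqref{eq:main}. The function $L(\bb\beta t-\bb\xi)$ is bounded, and $FB\le W+\Theta+E$. Hence, for a constant $C_1$,
\[
L\bb\rho+\Theta\vv z\le C_1\vv1-W\vv q+\gamma(\Theta+E)\vv y\le C_1\vv1+\gamma(\Theta+E)\vv y .
\]
If neuron $i$ spikes at time $t$, then $\rho_i(t)=0$, while $\rho_i\le\theta_i$ at all earlier times. So $(L\rho_i)(t)\ge-\theta_i$.

From now on, replace $\vv z$ and $\vv y$ by $\Theta^{1/2}\vv z$ and $\Theta^{1/2}\vv y$, and set $\vv w=\gamma(I+\hat E)\vv y$. We have shown that, for a constant $C_2$,
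\begin{equation}
\label{eq:spike}
z_i(t)\le w_i(t)+C_2\qquad\text{whenever neuron $i$ spikes at time $t$.}
\end{equation}
At such a time $z_i$ jumps by $\sqrt{\theta_i}$, and~\eqref{eq:spike} refers to its value after the jump. The functions $\vv y$ and $\vv v=\dot{\vv y}$ are continuous. Between spikes,
\[
\dot{\vv z}=-\ell\vv z,\qquad \vv z=\dot{\vv v}+2\vv v+\vv y .
\]

\medskip\noindent\textbf{A Lyapunov function.}
Let $m=1-\gamma^2=2\ell-\ell^2$, and define
\[
S=\Big(m+\frac\gamma2\Big)\|\vv v\|^2+\ell\,\vv v^T\vv y+\Big(\ell+\frac12\Big)\|\vv y\|^2,\qquad
V=\frac12\|\vv z\|^2-\vv z^T\vv w+S-C_2\vv1^T\vv z .
\]
We have $\|\vv w\|\le\gamma(1+\varepsilon)\|\vv y\|\le\|\vv y\|$ and $m\ge\ell$. So the quadratic part of $V$ is at least
\[
\tfrac12\|\vv z-\vv w\|^2+\ell\big(\|\vv v\|^2+\vv v^T\vv y+\|\vv y\|^2\big),
\]
which is positive definite in $(\vv z,\vv y,\vv v)$. Thus $V$ has bounded sublevel sets. A spike of neuron $i$ changes $V$ by $\sqrt{\theta_i}\,(z_i-\sqrt{\theta_i}/2-w_i-C_2)$, which is negative by~\eqref{eq:spike}.

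Between spikes, put $\vv f=\ell\vv y-\vv v$. Then
\begin{align}
\dot V&=-\ell\|\vv z\|^2+\gamma\vv z^T(I+\hat E)\vv f+\dot S+\ell C_2\vv1^T\vv z\nonumber\\
&\le-\frac{\ell^2-\gamma^2\varepsilon^2}{2}\|\vv z\|^2+
\Big\{-\frac m2\|\vv z\|^2+\gamma\vv z^T\vv f+\frac12\|\vv f\|^2+\dot S\Big\}+\ell C_2\vv1^T\vv z,
\label{eq:vdot}
\end{align}
where we used $\gamma\varepsilon\|\vv z\|\|\vv f\|\le\frac12\gamma^2\varepsilon^2\|\vv z\|^2+\frac12\|\vv f\|^2$. Substituting $\vv z=\dot{\vv v}+2\vv v+\vv y$ gives
\begin{align*}
\|\vv z\|^2&=\|\dot{\vv v}\|^2+2\|\vv v\|^2+\|\vv y\|^2+2\tfrac{d}{dt}\big(\|\vv v\|^2+\vv v^T\vv y+\|\vv y\|^2\big),\\
\vv z^T\vv f&=\ell\|\vv y\|^2-(\ell+2)\|\vv v\|^2+\tfrac{d}{dt}\big(\ell\,\vv v^T\vv y+(\ell-\tfrac12)\|\vv y\|^2-\tfrac12\|\vv v\|^2\big),\\
\|\vv f\|^2&=\ell^2\|\vv y\|^2+\|\vv v\|^2-\ell\tfrac{d}{dt}\|\vv y\|^2 .
\end{align*}
Since $m-\gamma\ell=\ell$, the total derivatives in the braces of~\eqref{eq:vdot} cancel against $\dot S$. The remaining terms in $\|\vv y\|^2$ also cancel. The braces thus equal
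\[
-\frac m2\|\dot{\vv v}\|^2-\Big(\frac32-\ell^2+\gamma\ell\Big)\|\vv v\|^2 .
\]
The triple $(\vv z,\dot{\vv v},\vv v)$ is an invertible linear function of $(\vv z,\vv y,\vv v)$. So $\dot V$ is at most a negative definite form in $(\vv z,\vv y,\vv v)$ plus a linear term, and it is negative outside a ball. As spikes only decrease $V$, it follows that $V$ is bounded above. Hence $\vv z$ is bounded, and so is $\vv p$. \qed

\subsection{Silent, single-neuron and runaway runs}

\begin{lemma}
\label{lem:runs}
Let $\gamma\in(0,1)$.
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item[(i)] In a bounded run, $\vv a(t)$ has limit points, and each of them satisfies $\vv a\ge\vv0$ and $K\vv a\ge\bb\beta$.
\item[(ii)] If $\bb\beta\le\vv0$, no coding neuron fires and the run is bounded.
\item[(iii)] Suppose $\beta_j>0$ and $K_{jj}>0$, and put $a=\beta_j/K_{jj}$. If $\beta_i+\gamma(FB)_{ij}a\le0$ for all $i\ne j$, the run is bounded and $\vv a(t)\to a\vv e_j$.
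\item[(iv)] If all column sums of $K$ are negative and $\sum_i\beta_i>0$, the total spike count grows at least exponentially. In particular, the run is unbounded.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from $\vv A(t)=O(1+t)$, from~\eqref{eq:rates} and from $\rho_i\le\theta_i$. For (ii), the right side of~\eqref{eq:main} is non-positive up to the first coding spike, so no threshold is reached.

For (iii), consider times up to the first spike of a coding neuron other than $j$. At each spike of $j$, \eqref{eq:main} and $Q_j\le A_j$ give $K_{jj}A_j\le\beta_jt$. Thus $Q_j\le A_j\le at$ throughout this period. For $i\ne j$, the right side of~\eqref{eq:main} is then at most $(\beta_i+\gamma(FB)_{ij}a)t\le0$, so no other coding neuron ever fires. Theorem~\ref{thm:bounded}, applied to neuron $j$ alone with $E=\max((FB)_{jj}-\theta_j,0)$, shows that $\vv p$ is bounded. Finally, (i) gives $\liminf a_j(t)\ge a$.

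For (iv), let $f=\vv1^TH\vv A$, and choose $\delta>0$ with $\gamma\vv1^TFB\ge(1+2\delta)\vv1^TH$. Summing~\eqref{eq:main} over the neurons and using $\vv P\le\vv A$ gives
\[
f(t)\ge t\sum_i\beta_i-O(1)+(1+2\delta)(\alpha*\alpha*f)(t).
\]
The function $f$ is nondecreasing, and $\alpha*\alpha$ has integral 1. So there is a $t_0$ with $f(t)\ge(1+\delta)f(t-t_0)>0$ for all large $t$.
\end{proof}

\subsection{Theorem 2: failure at the threshold and undecidability above it}

For (a), take $M=N=1$, $H=1$, $F=B=\gamma^{-1/2}$, and an image with $\beta>0$. The mismatch is $1/\gamma-1$ and $K=0$. By Lemma~\ref{lem:runs}(i), the run is unbounded.

For (b), we use the undecidability of halting for two-counter machines started with empty counters~\cite{minsky}. Such a machine has a halting instruction and instructions of two other kinds. An increment adds 1 to a counter and jumps. A test jumps to one instruction if a counter is zero, and otherwise decrements it and jumps to another.

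\medskip\noindent\textbf{Computing by repeated maximization.}
We first build an integer matrix $U$ for which the following iteration simulates the machine: select the largest coordinate $i$ of a vector $\vv y$, and add column $i$ of $U$ to $\vv y$. This iteration is a form of fictitious play~\cite{brown}.

There is one index for each instruction $\iota$, one for each counter $k$, and two more indices $\iota^0,\iota^+$ for each test $\iota$. Let $\vv o$ be the indicator of all indices of the form $\iota^0$. The configuration with instruction $\iota$ and counter values $n_k$ is encoded by $\vv y=\vv e_\iota-2\sum_kn_k\vv e_k$. The columns are as follows.
\[
\begin{array}{ll}
\text{index}&\text{column}\\\hline
\iota:\ \text{increment $k$ and go to $\iota'$}&\vv e_{\iota'}-\vv e_\iota-2\vv e_k\\
\iota:\ \text{test $k$; go to $\iota'$ if zero, else to $\iota''$}\quad&-\vv e_\iota+3\vv e_k+2\vv e_{\iota^+}+\vv e_{\iota^0}\\
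\iota^+&\vv e_{\iota''}-\vv e_k-2\vv e_{\iota^+}-\vv e_{\iota^0}\\
\iota^0&\vv e_{\iota'}-2\vv o-2\vv e_{\iota^+}-\vv e_{\iota^0}\\
\text{counter }k&-3\vv e_k+2\vv o\\
\text{halt}&\vv0
\end{array}
\]
In an encoded configuration, the current instruction is the unique maximum. An increment leads directly to the next encoding. After a test is selected, the coordinates $k,\iota^+,\iota^0$ are $3-2n_k,\,2,\,1$, and all others are at most 0. If $n_k>0$, then $\iota^+$ is selected and produces the next encoding. If $n_k=0$, then $k$ is selected. This raises $\iota^0$ to 3 and leaves all other coordinates at most 2, so $\iota^0$ is selected and produces the next encoding.

The maximum is therefore always unique and positive. The halting index is selected if and only if the machine halts, and it is then selected forever.

We make two adjustments. First, add one index with a zero row, and choose its column so that the sum of all columns encodes the initial configuration. This index is never selected. Second, subtract from each column its diagonal entry times $\vv1$. This shifts all coordinates of $\vv y$ equally and changes no selection. We obtain an $n\times n$ integer matrix $U$ with zero diagonal, for which the iteration started at $U\vv1$ simulates the machine.

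\medskip\noindent\textbf{The network.}
Fix a rational $\varrho>0$ with $1/\gamma\le\varrho^2<1+\varepsilon$. Neurons $1,\dots,n$ have the atom $(m,0)^T$, and an extra neuron 0 has the atom $(0,m\varrho)^T$. For $i,j\ge1$, set
\[
H_{ij}=m^2(1-\delta U_{ij}),\qquad H_{00}=m^2,\qquad H_{i0}=0,\qquad
H_{0j}=\begin{cases}0&j=\text{halt},\\ m^2\delta&\text{otherwise.}\end{cases}
\]
The mismatch is at most $\varrho^2-1+\delta(\|U\|_F+\sqrt n)$. Choose a rational $\delta>0$ that makes this less than $\varepsilon$ and satisfies $\delta\max(1,\max_{ij}|U_{ij}|)\le1-\gamma$. Choose positive integers $T$ and $m$ with
\[
\zeta:=n\sum_{l\ge1}(1+lT)e^{-lT}\le\delta/8,\qquad 1/m\le\delta/8 .
\]
Choose the pixel $x_1>0$ so that $\beta_i/m^2=b:=\delta/(8T)$ for $i\ge1$. The pixel $x_2$ is chosen below. Neither it nor neuron 0 affects neurons $1,\dots,n$.

Divide all coding potentials by $m^2$, so that the thresholds become 1. For $i\ge1$, \eqref{eq:main} reads
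\begin{equation}
\label{eq:machine}
\rho_i=\Phi-p_i+\delta(U\vv P)_i,\qquad \Phi=bt-\sum_{j\ge1}(P_j-\gamma Q_j)-\xi .
\end{equation}
Here $\xi$ does not depend on $i$. It is at most $(x_1+1)/m$, and it is the sum of a nondecreasing function and a function with values in $[0,1/m]$.

\medskip\noindent\textbf{The order of the spikes.}
Let $t_1<t_2<\cdots$ be the times at which any of the neurons $1,\dots,n$ fire. There is always a next such time, because $b>0$. The potentials agree before $t_1$, so all $n$ neurons fire at $t_1$, and then $U\vv A=U\vv1$. We prove by induction that
\begin{itemize}
\setlength{\itemsep}{0pt}
\item consecutive firing times are at least $T$ apart;
\item at $t_l$ with $l\ge2$, only the maximizer of $U\vv A(t_l^-)$ fires;
\item just after each $t_l$, all $n$ potentials are at most $1-\delta/2$.
\end{itemize}

Suppose these hold up to $t_l$. A spike of neuron $j$ of age $u$ has contributed
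\[
-(1-\delta U_{ij})(1-e^{-u})+\gamma\big(1-(1+u)e^{-u}\big)\le0
\]
to the potential of a neuron $i\ne j$. Apart from the reset, it contributes at most $\gamma\le1-\delta$ to the potential of $j$. During $[t_l,t_l+T]$, the spikes before $t_l$ add at most $\zeta$ to any potential, the term $bt$ adds at most $\delta/8$, and the term $-\xi$ adds at most $1/m$. Every potential thus stays at most $1-\delta/2+3\delta/8<1$, and $t_{l+1}\ge t_l+T$.

Just before $t_{l+1}$ we have $\sum_{j\ge1}p_j\le\zeta$. By~\eqref{eq:machine} and $\vv P=\vv A-\vv p$, each $\rho_i$ is then within $2\zeta$ of $\Phi+\delta(U\vv A)_i$. The integer vector $U\vv A$ has a unique maximizer. Its potential exceeds all the others by at least $\delta-4\zeta\ge\delta/2$. This completes the induction.

\medskip\noindent\textbf{Detecting a halt.}
We have $\rho_1<1$ and $p_1\le2$. So~\eqref{eq:machine} gives $2\sum_{j\ge1}P_j\ge bt-3-(x_1+1)/m$. Put $C_1=(5+(x_1+1)/m)/2$, and choose a rational $x_2>0$ so that $b_0=\beta_0/m^2$ satisfies
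\[
0<b_0<\min\big(\delta b/2,\;b/(2C_1)\big).
\]
All these choices are computable from the machine.

Suppose the machine never halts. Then the halting neuron fires only at $t_1$. Up to its first spike, neuron 0 has potential at most
\[
b_0t-\delta\max(0,\,bt/2-C_1)\le2b_0C_1/b<1 .
\]
So it never fires, $\vv p$ is bounded, and the run is bounded.

Suppose the machine halts. Then every neuron that inhibits neuron 0 fires finitely often. If the run were bounded, Lemma~\ref{lem:runs}(i) would give $K_{00}a_0\ge\beta_0>0$ with $a_0\ge0$. But $K_{00}=m^2(1-\gamma\varrho^2)\le0$. Hence the run is bounded exactly when the machine does not halt. \qed

\subsection{Theorem 3: divergence during learning}

We first pass from~\eqref{eq:ode} to the random process. This is the differential equation method of stochastic approximation~\cite{kushner}. We give a direct proof, because the code of image 0 ceases to exist along the trajectory.

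\begin{lemma}
\label{lem:track}
If the solution $Z(\tau)$ of~\eqref{eq:ode} satisfies (C1)--(C4), learning diverges from $D_0$. For any $\omega>0$, the neighborhood of $D_0$ can be chosen so that, with probability tending to 1, every visited state $X_n$ is within $\omega$ of $Z(\eta n)$.
\end{lemma}

\begin{proof}
We measure states by their largest entry in absolute value. Constants may depend on $N$, the data and the parameters, but not on $\eta$. Note that $Z\ge0$, since $\theta>0$ and each of $d,c,h$ solves a linear equation with non-negative forcing.

\textit{Codes near $Z$.} Let $X\ge0$ be a state with $e:=\|X-Z(\tau)\|\le\omega$, where $\omega$ is small enough. We claim that, whenever the run on image $j$ is bounded, its code is within $O(e)$ of $a(\tau)\vv e_j$ if $j\ge1$, and of $\vv0$ if $j=0$. The bound is uniform in $\tau\in[0,T]$.

For $j\ge1$, conditions (C1) and (C2) give the hypotheses of Lemma~\ref{lem:runs}(iii) at $Z(\tau)$ with strict inequalities. They persist at $X$, and $\beta_j/K_{jj}$ is Lipschitz near the trajectory.

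For $j=0$, every $\beta_i$ is within $O(e)$ of $(1-\kappa)(x_0c-\lambda_1\theta)$, and every column sum of $K$ is within $O(e)$ of $k$. By (C3) and compactness, there is a $k_0>0$ such that either $\bb\beta\le\vv0$ or all column sums of $K$ are at most $-k_0$. If $\bb\beta\le\vv0$, the code is $\vv0$ by Lemma~\ref{lem:runs}(ii). Otherwise some $\beta_i$ is positive, and so all of them are at least $-O(e)$. Summing the inequalities of Lemma~\ref{lem:runs}(i) gives
\[
k_0\|\vv a\|_1\le-\vv1^TK\vv a\le-\sum_i\beta_i\le O(e).
\]
This proves the claim.

\textit{Tracking.} Write~\eqref{eq:update} as $X_{n+1}=[X_n+\eta f_n]_+$. Let $\bar f_n$ be the increment for the same image, evaluated at $Z(\eta n)$ with the codes used in~\eqref{eq:ode}. Put $e_n=\|X_n-Z(\eta n)\|$. By the claim, $\|f_n-\bar f_n\|\le C_1e_n$ as long as $e_n\le\omega$ and the process continues.

The $\bar f_n$ are independent and bounded, with means $\dot Z(\eta n)$. Kolmogorov's maximal inequality and a Riemann sum estimate give
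\[
\zeta:=\max_{n\le T/\eta}\Big\|Z(0)+\eta\sum_{l<n}\bar f_l-Z(\eta n)\Big\|\longrightarrow0
\]
in probability. Let $Y_n=X_0+\eta\sum_{l<n}f_l$. By induction, $X_n=Y_n+\max_{l\le n}[-Y_l]_+$ entrywise. Since $Z\ge0$, it follows that
\[
e_n\le2\max_{l\le n}\|Y_l-Z(\eta l)\|\le2(e_0+\zeta)+2C_1\eta\sum_{l<n}e_l .
\]
Gronwall's inequality gives $e_n\le2(e_0+\zeta)\exp(2C_1T)$. For a small enough initial neighborhood, this is less than $\omega$ with probability tending to 1. On that event, induction gives $e_n<\omega$ for all states visited up to step $T/\eta$.

\textit{Divergence.} By (C3) and (C4), there is a $T'<T$ such that $x_0c>\lambda_1\theta$ and $k<0$ on $[T',T]$. If $\omega$ is small enough, Lemma~\ref{lem:runs}(iv) applies to image 0 at every state within $\omega$ of this part of the trajectory. With probability tending to 1, image 0 is drawn between steps $T'/\eta$ and $T/\eta$. The process then stops, unless it has already met an unbounded run.
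\end{proof}

\noindent\textbf{Proof of part (a).}
The right side of~\eqref{eq:ode} and the expressions in (C1)--(C4) depend smoothly on $1/N$ and $r/N$, including at $(0,0)$. At that point the solution satisfies
\[
d=e^{-\lambda_2\tau},\qquad \theta=g=d^2,\qquad h=0,\qquad
\dot c=x_ba-\lambda_2c,\qquad a=\frac{x_f}{d}+\frac{x_bc}{\theta}-\lambda_1,
\]
and $k=(1-\kappa)\theta-\kappa c^2$. The equation for $c$ is linear, so this solution exists for all time. Set
\[
R=2/\sqrt\kappa,\qquad x_0=\lambda_1/R,\qquad x_b=x_0/3,
\]
and take $x_f>\lambda_1$. Then $c\ge0$, $a\ge x_f-\lambda_1$, and
\[
\frac{d}{d\tau}\Big(\frac c\theta\Big)=\frac{x_ba+\lambda_2c}{\theta}\ge x_b(x_f-\lambda_1).
\]
Let $T$ be the time at which $c/\theta=2R$. Choose $x_f$ so large that $\theta\ge1/2$ on $[0,T]$.

Condition (C1) is immediate. Condition (C2) holds because $x_bc\le\frac23\lambda_1\theta$. If $x_0c\ge\lambda_1\theta$, then $c\ge R\theta$, so $\kappa c^2\ge4\theta^2\ge2\theta$ and $k<0$. This is (C3). At time $T$ we have $x_0c=2\lambda_1\theta$, which gives (C4).

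All four conditions are strict inequalities on a compact interval. By continuous dependence on parameters, they hold with the same $T,x_f,x_b,x_0$ whenever $1/N$ and $r/N$ are below a constant depending only on $\kappa,\lambda_1,\lambda_2$. Lemma~\ref{lem:track} gives divergence.

For the remaining assertions, all constants depend only on $\kappa,\lambda_1,\lambda_2$. Along $Z$, the quantities $d,c,h,a,\theta$ are bounded, and $a,\theta$ are bounded away from 0. With the codes used in~\eqref{eq:ode},
\[
\mathbb E\,a_i=\frac a{N+1},\qquad \mathbb E\,\vv a\vv a^T=\frac{a^2}{N+1}I,\qquad
\vv d_i^T|\vv x-D\vv a|\le d\,|x_f-ad|+c\,|x_b-ac/N|+cx_0 .
\]
So~\eqref{eq:regular} holds along $Z$. Next, \eqref{eq:ode} gives
\[
\frac d{d\tau}(\theta-d^2)=-\Big(\frac{ra^2}{N+1}+2\lambda_2\Big)(\theta-d^2)+O(1/N).
\]
Hence $\theta-g=O(1/N)$, and every entry of $H-D^TD$ is $O(1/N)$. Thus $\|H-D^TD\|_F=O(1)$, whereas $\|H\|_F\ge\theta\sqrt N$. Take $\omega$ in Lemma~\ref{lem:track} small enough, depending on $N$ and $r$. By the claim on codes in its proof, these bounds pass to the visited states after enlarging $C$. \qed

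\medskip\noindent\textbf{Proof of part (b).}
Let $\lambda_2=0$. Multiplying $\lambda_1$ and all pixel values by a common factor only rescales $a$ and time in~\eqref{eq:ode}, and preserves (C1)--(C4). So we may verify these conditions for $\lambda_1=1$. Fix $\varrho\in(0,1)$ with $\kappa\varrho^2>1/2$. For a small $\epsilon>0$, put
\[
x_f=1+\epsilon^2,\qquad x_b=\frac{\epsilon}{\sqrt N},\qquad x_0=\frac1{\varrho\epsilon^2\sqrt N}.
\]
Substitute $c=\epsilon\sqrt N\,\varphi$ and $h=\epsilon^2N\chi$, and change time by $ds=a\,d\tau/(N+1)$. Then~\eqref{eq:ode} becomes
\[
d'=x_f-ad,\qquad \varphi'=1-a\varphi,\qquad \theta'=ra(g-\theta),\qquad \chi'=ra(\varphi^2-\chi),
\]
where
\[
g=d^2+\epsilon^2\varphi^2,\qquad a=\frac{(1-\kappa)\psi}{\theta-\kappa g},\qquad \psi=x_fd+\epsilon^2\varphi-\theta .
\]
This system does not involve $N$. We study it for $0\le s\le\epsilon$. The constants in $O(\cdot)$ below depend only on $\kappa$, and in particular not on $r$.

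Initially $a=\epsilon^2$. As long as $0<a<1/2$, both $d$ and $\varphi$ increase at bounded speed, so $g$ increases from 1. Since $\theta$ is a weighted average of past values of $g$, we have $1\le\theta\le g=1+O(\epsilon)$. It follows that $\theta-\kappa g\ge1-\kappa-O(\epsilon)$, $\psi=O(\epsilon)$ and $a=O(\epsilon)$. Also $\psi$ cannot have a first zero, because there $a=0$ and $\psi'=x_f^2+\epsilon^2>0$.

For small $\epsilon$, the solution therefore exists on $[0,\epsilon]$, with $0<a=O(\epsilon)$. This proves (C1), and shows that $s=\epsilon$ corresponds to a finite learning time $T$. The expression in (C2) equals $(1-\kappa)(\epsilon^2\varphi-\theta)+\kappa a\epsilon^2\varphi^2$, which is negative.

Since $d'$ and $\varphi'$ are $1+O(\epsilon)$, and $\psi>0$, we have
\[
\varphi=s(1+O(\epsilon)),\qquad g-1=2s(1+O(\epsilon)),\qquad \theta-1\le\epsilon(1+O(\epsilon)).
\]
In particular $\varphi^2\le\Lambda(g-1)$ on $[0,\epsilon]$, for a constant $\Lambda=\frac\epsilon2(1+O(\epsilon))$. The functions $\chi$ and $\theta-1$ both solve $y'=ra(f-y)$ with $y(0)=0$, for $f=\varphi^2$ and $f=g-1$ respectively. Since $ra\ge0$, comparison gives
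\[
\chi\le\Lambda(\theta-1)\le\tfrac12\epsilon^2+O(\epsilon^3)\qquad\text{for every }r\ge0 .
\]
The inequality $x_0c\ge\theta$ means $\varphi\ge\varrho\epsilon\theta$. It holds strictly at $s=\epsilon$, which is (C4). Whenever it holds,
\[
k=\theta-\kappa g+(N-1)\epsilon^2(\chi-\kappa\varphi^2)
\le2-(N-1)\epsilon^4\big(\kappa\varrho^2-\tfrac12-O(\epsilon)\big).
\]
Fix $\epsilon$ small and then $N$ large, both independently of $r$. The right side is then negative, which is (C3). Lemma~\ref{lem:track} gives divergence for every $r$. For fixed $r$, the conditions persist for small $\lambda_2>0$ by continuous dependence. \qed

\subsection{Theorem 4: a linear ratio suffices for regular states}

Let $\Delta=H-D^TD$ and $\varepsilon_0=(1-\kappa)/(2\kappa C)$. The hypothesis on $r$ reads $r\ge4C^3N/\varepsilon_0$. Let $n^*$ be the first step at which the state is not $C$-regular or $\|\Delta\|_F>\varepsilon_0$. Before $n^*$, all weights and codes are bounded independently of $\eta$, because $\|\vv d_i\|_2^2\le C+\varepsilon_0$. The constants in $O(\cdot)$ below may depend on everything except $\eta$.

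Consider a step before $n^*$, with $\eta\lambda_2<1$. Since $(1-\eta\lambda_2)D\ge0$, we can write
\[
D^{\rm new}=(1-\eta\lambda_2)D+\eta J,\qquad |J|\le|\vv x-D\vv a|\,\vv a^T\ \text{ entrywise}.
\]
By~\eqref{eq:regular}, $|(D^TJ)_{ij}|\le Ca_j$. The new Gram matrix is non-negative, so taking the positive part in the update of $H$ does not increase the distance to it. Therefore
\[
\|\Delta^{\rm new}\|_F\le\big\|(1-2\eta\lambda_2)\Delta-\eta r\Delta\vv a\vv a^T-\eta(D^TJ+J^TD)\big\|_F+O(\eta^2).
\]
Squaring gives $\|\Delta^{\rm new}\|_F^2\le\|\Delta\|_F^2+\eta Y+O(\eta^2)$, where
\[
Y=-2r\|\Delta\vv a\|_2^2+2C\sum_{i,j}\big(|\Delta_{ij}|+|\Delta_{ji}|\big)a_j .
\]
Use~\eqref{eq:regular} and $\sum_{ij}|\Delta_{ij}|\le N\|\Delta\|_F$. The mean of $Y$, conditional on the past, satisfies
\[
\bar Y\le-\frac{2r}{CN}\|\Delta\|_F^2+4C^2\|\Delta\|_F .
\]
This is non-positive whenever $\|\Delta\|_F\ge\varepsilon_0/2$.

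The martingale $\eta\sum_{l<\min(n,n^*)}(Y_l-\bar Y_l)$ has increments $O(\eta)$. By Doob's inequality, its largest absolute value over $n\le T/\eta$ tends to 0 in probability. Suppose that $n^*\le T/\eta$ and $\|\Delta_{n^*}\|_F>\varepsilon_0$. Since $\Delta_0=0$, there is a last step $l<n^*$ with $\|\Delta_l\|_F\le\varepsilon_0/2$, and then $\|\Delta_{l+1}\|_F^2\le\varepsilon_0^2/4+O(\eta)$. Between steps $l+1$ and $n^*$, the martingale must rise by at least $\frac34\varepsilon_0^2-O(\eta)$. The probability of this tends to 0.

Outside that event, every state in the first $T/\eta$ steps whose predecessors are all $C$-regular has $\|\Delta\|_F\le\varepsilon_0$. Its thresholds are at least $1/C-O(\eta)$. Its mismatch is therefore at most $C\varepsilon_0+O(\eta)$, which is less than $(1-\kappa)/\kappa$ for small $\eta$. Theorem~\ref{thm:bounded} completes the proof. \qed

\begin{thebibliography}{99}

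\bibitem{brown}
G.~W. Brown.
\newblock Iterative solution of games by fictitious play.
\newblock In {\em Activity Analysis of Production and Allocation}, pages 374--376. Wiley, 1951.

\bibitem{ccl}
C.-N. Chou, K.-M. Chung, and C.-J. Lu.
\newblock On the algorithmic power of spiking neural networks.
\newblock In {\em Innovations in Theoretical Computer Science}, 2019. arXiv:1803.10375.

\bibitem{forti}
M.~Forti and A.~Tesi.
\newblock New conditions for global stability of neural networks with application to linear and quadratic programming problems.
\newblock {\em IEEE Transactions on Circuits and Systems I}, 42(7):354--366, 1995.

\bibitem{gk}
D.~Gamarnik and D.~Katz.
\newblock The stability of the deterministic {S}korokhod problem is undecidable.
\newblock {\em Queueing Systems}, 79, 2015.

\bibitem{kushner}
H.~J. Kushner and G.~G. Yin.
\newblock {\em Stochastic Approximation and Recursive Algorithms and Applications}.
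\newblock Springer, second edition, 2003.

\bibitem{lin}
T.-H. Lin.
\newblock Local information with feedback perturbation suffices for dictionary learning in neural circuits.
\newblock arXiv:1705.07149, 2017.

\bibitem{lt}
T.-H. Lin and P.~T.~P. Tang.
\newblock Dictionary learning by dynamical neural networks.
\newblock arXiv:1805.08952, 2018.

\bibitem{maass}
W.~Maass.
\newblock Lower bounds for the computational power of networks of spiking neurons.
\newblock {\em Neural Computation}, 8(1):1--40, 1996.

\bibitem{minsky}
M.~L. Minsky.
\newblock {\em Computation: Finite and Infinite Machines}.
\newblock Prentice-Hall, 1967.

\bibitem{oh}
H.~Oh and Y.~Lee.
\newblock Spiking neural networks incrementally track firing-rate networks.
\newblock arXiv:2611.27322, 2026.

\bibitem{pehlevan}
C.~Pehlevan, A.~M. Sengupta, and D.~B. Chklovskii.
\newblock Why do similarity matching objectives lead to {H}ebbian/anti-{H}ebbian networks?
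\newblock {\em Neural Computation}, 30(1):84--124, 2018.

\bibitem{retnaraj}
W.~Retnaraj, S.~Betteti, F.~Bullo, and J.~Cort\'es.
\newblock Global stability certificates for asymmetric firing-rate networks.
\newblock arXiv:2612.15707, 2026.

\bibitem{rozell}
C.~J. Rozell, D.~H. Johnson, R.~G. Baraniuk, and B.~A. Olshausen.
\newblock Sparse coding via thresholding and local competition in neural circuits.
\newblock {\em Neural Computation}, 20(10):2526--2563, 2008.

\bibitem{shapero}
S.~Shapero, M.~Zhu, J.~Hasler, and C.~Rozell.
\newblock Optimal sparse approximation with integrate and fire neurons.
\newblock {\em International Journal of Neural Systems}, 24(5):1440001, 2014.

\bibitem{tld}
P.~T.~P. Tang, T.-H. Lin, and M.~Davies.
\newblock Sparse coding by spiking neural networks: Convergence theory and computational results.
\newblock arXiv:1705.05475, 2017.

\bibitem{zf}
G.~Zames and P.~L. Falb.
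\newblock Stability conditions for systems with monotone and slope-restricted nonlinearities.
\newblock {\em SIAM Journal on Control}, 6(1):89--108, 1968.

\bibitem{zenke}
F.~Zenke, G.~Hennequin, and W.~Gerstner.
\newblock Synaptic plasticity in neural networks needs homeostasis with a fast rate detector.
\newblock {\em PLoS Computational Biology}, 9(11):e1003330, 2013.

\end{thebibliography}

\end{document}
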